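# SEQUENTIAL IMPUTATION OF A DIRICHLET PROCESS FROM QUANTAL RESPONSES AND A RANDOM CONVEX HULL

Claude

*Autonomous unpublished manuscript*

A quantal response adds a unit mass, at a random point, to the parameter of a Dirichlet process. In Bhattacharya's description of the posterior these points are generated by several Markov chains, with a reweighting between consecutive chains. We study the single chain which makes the same transitions and is never reweighted. The doses are i.i.d. with a continuous distribution, and the prior parameter is fixed and charges every part of the dose range and both sides of it. The normalized parameter is shown to be strongly consistent on the dose range. Suppose further that the tolerance distribution charges both sides of the range, and that on the range it and the prior parameter have positive continuous densities relative to the dose distribution. Then the standardized $L_2$ error after $N$ responses is almost surely asymptotic to an explicit multiple of $(\log N)^{-1/3}$. The heavy atoms are, up to a vanishing proportion, the vertices of a random convex hull, and their number obeys a Rényi–Sulanke law in $\log N$. Under the same conditions we find the limit law of the error at a newly drawn dose and the exponential order of the omitted weights.

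*AMS subject classifications.* Primary 62G20, 60F15; secondary 60D05, 62F15.

*Key words and phrases.* Dirichlet process, quantal response data, sequential imputation, Pólya urn, random convex hull.

**1. Introduction.** Suppose the $n$th subject of a bioassay has a tolerance with distribution $F$ and receives the dose $x_n$. The response tells us only which of the sets $(-\infty,x_n]$ and $(x_n,\infty)$ contains the tolerance. Call this set $J_n$. Under the Dirichlet process prior $\mathrm{DP}(\alpha)$ of Ferguson (1973), the posterior is a Dirichlet process with a random parameter $\alpha+\delta_{Y_1}+\cdots+\delta_{Y_N}$ (Antoniak (1974)).

Bhattacharya (1981) described the law of this parameter for $r$ doses by $r$ Markov chains. Each chain moves by drawing $Y_n$ from the current parameter restricted to $J_n$. The chains cannot be joined end to end, because the terminal law of each must be reweighted by the likelihood of the next group of responses. In his asymptotics $r$ is fixed, and the prior has mass proportional to $N$ and agrees with the data to order $N^{-1/2}$. The weights then only alter the mean and covariance of a normal limit.

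We ask what the transitions accomplish by themselves. Keep $\alpha$ fixed, take the subjects in order of arrival at random doses, and run one chain with no reweighting. Does it learn $F$, and how fast?

This chain is the urn of Blackwell and MacQueen (1973) with restricted draws. It is also one unweighted run of the sequential imputation of Kong, Liu and Wong (1994) and Liu (1996). On a finite set it belongs to the family of interacting urns studied by Benaïm et al. (2015), van der Hofstad et al. (2016) and Alves, Barros and Lima (2023). The last authors prove almost sure convergence on finite hypergraphs under an injectivity condition. For related urns on countable networks, see Qin (2026).

Newton, Quintana and Zhang (1998) and Newton and Zhang (1999) add the conditional distribution of $Y_n$ in place of a unit mass. Martin and Tokdar (2009) give upper bounds on the rate of such recursions, and Garibaldi and Viarengo (2012) show that a recursion of this type is exact for suitably ordered right censored data. We know of neither a consistency theorem nor a rate for the chain itself on a continuum, where it must create its own atoms.

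In Section 2 we represent the chain by a Poisson process in a strip. If $\alpha$ charges every part of the dose range and both sides of it, the normalized parameter $F_N$ is strongly consistent on that range for every $F$ (Theorem 1).

In Section 3 the doses are scaled to be uniform on $(0,1)$. We assume that $F$ and $\alpha$ have positive continuous densities $f$ and $a$ there, and mass on both sides. Write
$$\beta=\Big[\frac{af}{F(1-F)}\Big]^{1/3},\qquad \gamma=(2/3)^{1/3}\,\Gamma(5/3),\qquad B=\frac{\gamma}{3}\int_0^1\frac{f\beta}{a}\,dx .$$
We prove that, almost surely,
$$\int_0^1\frac{(F_N-F)^2}{F(1-F)}\,dx\sim \frac{B}{(\log N)^{2/3}} .$$
For comparison, the posterior contracts at least at the rate $(\log N/N)^{1/3}$ under regularity conditions (Ghosal, Ghosh and van der Vaart (2000)). Without its weights, the chain thus makes about as much of $N$ responses as that bound guarantees from $\log N$.

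The explanation is geometric. Above each imputed value $y$, plot the height
$$\log(\text{step at which } y \text{ first appeared})+\log N\int_0^y \operatorname{logit}F .$$
Up to a vanishing proportion, the atoms which carry $F_N$ are the vertices of the lower convex hull of these points (Theorems 2 and 3). Their number is asymptotic to $\gamma(\log N)^{1/3}\int\beta$, where $\gamma$ is the constant of Rényi and Sulanke (1963). Theorem 3 also gives the limit law of the error at the next dose, and Theorem 4 evaluates the weights that were left out.

The embedding follows Athreya and Karlin (1968) and Kurtz (1980). The hull computation in Lemma 6 is of a classical kind; see Groeneboom (1988). Berthier (2023) found that the logarithms of the weights in a deterministic flow of fixed dimension solve an obstacle problem in the limit. Here the obstacles are random and their number grows. The main new step is Lemma 5, which shows that an atom that has reached its obstacle does not fall far back.

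**2. The single chain and its representation by a Poisson process.** The doses are i.i.d. with a continuous distribution and are independent of the tolerances. After a change of scale they are uniform on $(0,1)$, and tolerances below and above the dose range are merged into the points $0$ and $1$. Thus $F$ is a distribution on $[0,1]$, identified with its cdf. The $J_n$ are independent copies of a set $J$ which, given a uniform $x$, equals $[0,x]$ with probability $F(x)$ and $(x,1]$ otherwise.

Throughout, $\alpha$ is a finite measure with support $[0,1]$ and with atoms at $0$ and $1$. Write $|\nu|$ for the total mass of a measure $\nu$. The chain is
$$\nu_0=\alpha,\qquad Y_n\sim\frac{\nu_{n-1}(\,\cdot\cap J_n)}{\nu_{n-1}(J_n)},\qquad \nu_n=\nu_{n-1}+\delta_{Y_n},\qquad F_n=\frac{\nu_n}{|\nu_n|}. \tag{1}$$

For a distribution $G$ on $[0,1]$, let
$$L(G)=E\log\frac{F(J)}{G(J)}=\int_0^1\mathrm{kl}(F(x),G(x))\,dx,$$
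where $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli laws. Pinsker's inequality gives $L(G)\ge2\|G-F\|_2^2$, the norm being that of $L_2(dx)$. If $G$ has atoms at both ends, put
$$\phi_G(y)=E\frac{1_J(y)}{G(J)}-1=\int_y^1\frac FG\,dx+\int_0^y\frac{1-F}{1-G}\,dx-1 .$$
Given $Y_1,\dots,Y_n$, the law of $Y_{n+1}$ is $(1+\phi_{F_n})\,dF_n$. Direct calculation gives
$$\phi_G'=\frac{G-F}{G(1-G)},\qquad \int\phi_G\,dG=0,\qquad \int\phi_G\,dF=\int_0^1\frac{(G-F)^2}{G(1-G)}\,dx. \tag{2}$$
Since $z-1\ge\log z$, every distribution $Q$ satisfies
$$\int\phi_G\,dQ=E\frac{Q(J)}{G(J)}-1\ge L(G)-L(Q). \tag{3}$$

A finite set $S$ containing $0$ and $1$ divides $[0,1)$ into *cells* $[z,z')$. Let $F^S$ be the distribution on $S$ whose cdf on each cell is the average of $F$ over that cell. The difference $\mathrm{kl}(u,v)-\mathrm{kl}(u,v')$ is affine in $u$. Hence every $G$ supported on $S$ satisfies
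$$L(G)=L(F^S)+\int_0^1\mathrm{kl}(F^S,G)\,dx\ge L(F^S)+2\|G-F^S\|_2^2. \tag{4}$$

LEMMA 1. *Let $\Psi$ be the digamma function. For $\nu\ge\alpha$ put $G=\nu/|\nu|$ and*
$$R(\nu)=E[\log F(J)-\Psi(\nu(J))]+\Psi(|\nu|).$$
*Then*
$$0\le R(\nu)-L(G)\le\frac{2+\phi_G(0)+\phi_G(1)}{|\nu|},\qquad R(\nu+\delta_y)-R(\nu)=-\frac{\phi_G(y)}{|\nu|}, \tag{5}$$
*and $R(\nu_n)$ is a nonnegative supermartingale.*

PROOF. The function $\log z-\Psi(z)$ is decreasing and lies between $0$ and $1/z$. Hence $0\le R-L\le E[1/\nu(J)]$. This is the stated bound, because $J$ contains exactly one of $0$ and $1$. The identity follows from $\Psi(z+1)-\Psi(z)=1/z$. By (2), its mean under $(1+\phi_G)\,dG$ is $-\int\phi_G^2\,dG/|\nu|\le0$. This proves the lemma.

We now pass to continuous time. Let $(y_l,s_l)$, with $s_1<s_2<\cdots$, be a Poisson process on $[0,1]\times(0,\infty)$ with intensity $\alpha(dy)\,ds$. Let $Z_l$ be independent unit rate Yule processes, with $Z_l(0)=1$ and $Z_l(u)=0$ for $u<0$. Define, from one jump to the next,
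$$\nu(t)=\alpha+\sum_lZ_l\big(t+V_t(y_l)-s_l\big)\,\delta_{y_l},\qquad G_t=\frac{\nu(t)}{|\nu(t)|},\qquad V_t=\int_0^t\phi_{G_u}\,du .$$
Let $m_l(t)$ be the mass which the $l$th term contributes to $G_t$. The letters $c$ and $C$ denote positive finite constants which may depend on the realization, but not on time or on $l$.

LEMMA 2. *The successive states of $\nu(t)$ have the law of $\{\nu_n\}$. The holding times are exponential with rates $|\alpha|+n$, independent of each other and of the states. Almost surely the $n$th jump time is $\tau_n=\log n+O(1)$, and for all $l$ and $t$,*
$$V_t(y_l)\le s_l+3\log l+C,\qquad m_l(t)\le Cl^3\exp\{V_t(y_l)-s_l\}. \tag{6}$$

PROOF. Between jumps, the clock $t+V_t(y)$ runs at the constant positive speed $1+\phi_{G_t}(y)$, which is bounded in $y$. By the strong Markov property, at each jump the Poisson points not yet reached by the clocks again form a Poisson process, and the Yule populations start afresh. So the next birth occurs in $dy$ at rate $(1+\phi_{G_t}(y))\,\nu(t)(dy)$. The total rate is $|\nu(t)|$ by (2). This proves the first two assertions. It follows that $\tau_n-\log n$ converges, and so $ce^t\le|\nu(t)|\le Ce^t$.

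For a Yule process $Z$, both $e^{-u}Z(u)$ and $e^{u/2}\Gamma(Z(u)-\frac12)/\Gamma(Z(u))$ are nonnegative martingales. The second is at least $(e^{-u}Z(u))^{-1/2}$. The maximal inequality and the Borel–Cantelli lemma give
$$cl^{-3}\le e^{-u}Z_l(u)\le Cl^3\qquad\text{for all } l \text{ and all } u\ge0 .$$
The upper bound gives the second inequality in (6). The lower bound and $m_l\le1$ give the first when $t+V_t(y_l)\ge s_l$, and otherwise it is trivial. This completes the proof.

We identify $F_n$ with $G_{\tau_n}$. Note that $l\le C(1+s_l)$ and $V_t\ge-t$. Since $0$ and $1$ occur among the $y_l$, (6) gives $V_t(0),V_t(1)\le C$.

THEOREM 1. *For every $F$, $L(F_N)\to0$ almost surely. Consequently $F_N(x)\to F(x)$ at every continuity point $x\in(0,1)$ of $F$.*

PROOF. By (5), $\int_0^\infty[R(\nu(u))-L(G_u)]\,du$ is at most $C\int_0^\infty e^{-u}\,d[2u+V_u(0)+V_u(1)]$, which is finite. Integrating (3) therefore gives, for all $t$ and $Q$,
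$$\int_0^tR(\nu(u))\,du\le tL(Q)+\int V_t\,dQ+C. \tag{7}$$
Take $Q=F^S$, where $S$ is a finite set of the $y_l$ containing $0$ and $1$. By (6), $\int V_t\,dQ$ is bounded above in $t$. So the almost sure limit of the supermartingale $R(\nu_n)$ is at most $L(F^S)$.

Now $L(F^S)=\int[h(F^S)-h(F)]\,dx$, where $h$ is the binary entropy, and this tends to $0$ with the mesh of $S$. The $y_l$ are dense, so the limit of $R(\nu_n)$ is $0$. The theorem follows from $L\le R$ and the monotonicity of cdf's.

REMARK 1. By (6), the point $(y_l,s_l)$ is an obstacle which the graph of $V_t$ cannot pass by much. Its family has appreciable mass only while the graph nearly touches it. It remains to find which obstacles are touched.

**3. Asymptotics.** From now on we assume the following.

(A) *$F$ has atoms at $0$ and $1$. On $(0,1)$, $F$ and $\alpha$ have densities $f$ and $a$ which extend to positive continuous functions on $[0,1]$.*

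Put
$$K(y)=\int_0^y\log\frac{F}{1-F}\,dx,\qquad \kappa=K''=\frac f{F(1-F)},$$
so that $\beta^3=a\kappa$. We write $A\preceq A'$ if almost surely $A\le(\log t)^CA'$ for all large $t$.

Let $\mathcal P$ consist of $0$, $1$ and the $y_l\in(0,1)$, with heights $s(0)=s(1)=0$ and $s(y_l)=s_l$. Let
$$\mathcal P_t=\{y\in\mathcal P:s(y)\le t^{1/3}\log^3t\}.$$
Let $\mathcal C_t$ be the set of points of $\mathcal P_t\cap(0,1)$ lying within $t^{-3/8}$ of another point of $\mathcal P_t$.

LEMMA 3. *Almost surely, for all large $t$:*

(a) *every open subinterval of $(0,1)$ of length $t^{-1/3}\log t$ contains a $y_l$ with $s_l\le t^{1/3}\log t$;*

(b) *no interval of length $t^{-1/3}$ contains more than $\log^4t$ points of $\mathcal P_t$;*

(c) *$|\mathcal C_t|\preceq t^{7/24}$;*

(d) *no $y_l\in(0,1)$ within $t^{-3/5}$ of an end has $s_l\le t^{1/2}$.*

PROOF. Consider all $t\in[2^k,2^{k+1}]$ together. A union bound over a grid shows that (a) or (b) fails with probability at most $C2^{k/3}e^{-ck^2}$. The union of the sets $\mathcal C_t$ has expected size at most $Ck^62^{7k/24}$, so its size exceeds $k^82^{7k/24}$ with probability at most $Ck^{-2}$. Statement (d) fails with probability at most $C2^{-k/10}$. All these bounds are summable.

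LEMMA 4. *$L(G_t)\preceq t^{-2/3}$, and $\sup_x|G_t(x)-F(x)|\to0$ almost surely.*

PROOF. In (7) take $Q=F^S$, where $S$ consists of the ends and the points in Lemma 3(a). Then $L(Q)\le Ct^{-2/3}\log^2t$, and (6) gives $\int V_t\,dQ\le2t^{1/3}\log t$. Hence, for all large $k$, $R(\nu(u))\le k^32^{-2k/3}$ at some $u\in[2^k,2^{k+1}]$.

By Lemmas 1 and 2, $R(\nu(t))$ is a nonnegative supermartingale. The probability that it falls to this level after time $2^k$ and later exceeds $k^52^{-2k/3}$ is therefore at most $k^{-2}$. The first assertion follows by the Borel–Cantelli lemma.

For the second we must examine the ends. Let $b=\int_0^t[1-G_u(\frac12)]^{-1}du$. Then $V_t'\le b$ on $(0,\frac12]$, while
$$\tfrac12F\{1\}\,b\le t+V_t(1)\le t+C.$$
Thus $V_t(y)\le C+Cty$ for $y\le\frac12$, and symmetrically near $1$. Put $\delta=t^{-3/5}$. By (6) and Lemma 3(d), the $G_t$-mass of $(0,\delta)\cup(1-\delta,1)$ is at most
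$$Ce^{-t}+C\sum_{s_l>t^{1/2}}l^3\exp\{Ct^{2/5}-s_l\}\to0 .$$
Suppose $|G_t-F|\ge\epsilon$ somewhere and $t$ is large. The last bound and monotonicity show that $|G_t-F|\ge\epsilon/2$ on an interval of length $\delta$. This contradicts $\|G_t-F\|_2^2\preceq t^{-2/3}$, and the proof is complete.

We record some consequences. The masses $G_u\{0\}$ and $G_u\{1\}$ are at least $c$ for all $u\ge0$. By (6), $G_u\{0\}\le Ce^{V_u(0)}$, and likewise at $1$. Hence
$$|V_u(0)|+|V_u(1)|\le C. \tag{8}$$
By (2), $\phi_{G_u}$ vanishes somewhere, so
$$\sup|\phi_{G_u}|\le C\|G_u-F\|_2\preceq u^{-1/3}. \tag{9}$$
Differentiating (2) in the sense of measures on $(0,1)$ gives
$$\phi_{G_u}''=\mu_u-\kappa_u\,dy,\qquad \mu_u=(1-F)\,d\frac1{1-G_u}-F\,d\frac1{G_u},\qquad \kappa_u=\frac f{G_u(1-G_u)}. \tag{10}$$
Here $0\le\mu_u\le CG_u$ as measures, $|\kappa_u-\kappa|\le C|G_u-F|$, and $4c_0\le\kappa_u\le C$, where $c_0=\min f$.

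Next we introduce the hull. Let $H_t$ be the largest function on $[0,1]$ such that $H_t+tK$ is convex and $H_t\le s$ on $\mathcal P$. Then $H_t\ge0$, and $H_t+tK$ is the polygonal lower boundary of the convex hull of the points $(y,s(y)+tK(y))$, $y\in\mathcal P$. Let $S_t$ be the set of abscissae of its vertices, including $0$ and $1$.

Adding a multiple of a tangent of $K$ to a supporting line shows that $S_t$ increases with $t$. If $K^S$ denotes the linear interpolant of $K$ on $S$, then
$$H_t=\int_0^t(K^{S_u}-K)\,du. \tag{11}$$

The functions $H_t$ and $V_u$, $u\le t$, have second derivatives at least $-Ct$. They are at most $2t^{1/3}\log t$ at the ends and at the points of Lemma 3(a). Comparison with chords gives
$$H_t\le Ct^{1/3}\log^2t,\qquad V_u\le Ct^{1/3}\log^2t\quad(u\le t). \tag{12}$$
It follows that $S_{2t}\subset\mathcal P_t$. Since $H_t''=-t\kappa$ inside a cell of $S_t$, it also follows that these cells have length at most $Ct^{-1/3}\log t$.

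Fix a large $t$ and put $\eta=\log^2t$. By (6), $V_u\le s+\eta$ on $\mathcal P_t$. Call a point $y\in\mathcal P_t$ *active* at time $u\le t$ if $V_u(y)\ge s(y)-\eta$. By (6) and (12), the rest of $(0,1)$ has $G_u$-mass at most $Ce^{-u}+t^{-1}$. Therefore
$$\int_0^t\mu_u\{y\in(0,1): y\text{ is not active at time }u\}\,du\le C. \tag{13}$$

We shall use the following elementary fact. If, on an interval of length $\ell$, the second derivative of a continuous function is bounded above by a positive measure of mass $m$, then the function is at least its chord minus $m\ell$.

LEMMA 5. $\displaystyle\sup_{u\le t}\sup_y\,[V_u(y)-V_t(y)]\preceq t^{1/6}.$

PROOF. We have $\int_u^tw^{-1/3}dw\le\frac32(t-u)t^{-1/3}$. So by (9) there is a $\rho=t^{-1/6}(\log t)^C$ such that $V_t-V_u\ge-c_0(t-u)\rho^2$ for all $u\le t$. Fix $y_0$, let $I=[y_0-\rho,y_0+\rho]\cap[0,1]$, and put
$$\Phi_u(y)=V_t(y)-V_u(y)+c_0(t-u)(y-y_0)^2 .$$
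At each end of $I$ we have $\Phi_u\ge-C$, by the choice of $\rho$ or by (8).

Let $A(u)$ be the set of interior points of $I$ which are active at some time in $(u,t]$. We prove, by induction on $|A(u)|$, that
$$\min_I\Phi_u\ge-3\eta\,(|A(u)|+1). \tag{14}$$
Let $y\in A(u)$, and let $u'>u$ be the last time in $[0,t]$ at which $y$ is active. Then $V_u(y)\le s(y)+\eta\le V_{u'}(y)+2\eta$, and $A(u')\subset A(u)\setminus\{y\}$. By the induction hypothesis,
$$\Phi_u(y)\ge\Phi_{u'}(y)-2\eta\ge-3\eta|A(u)|-2\eta .$$
Between consecutive points of $A(u)\cup\partial I$, (10) and (13) bound $\Phi_u''$ above by a measure of mass $C$. There $\Phi_u$ is at least its chord minus $C$. Since $2C\le\eta$ for large $t$, (14) follows, including the case where $A(u)$ is empty.

Finally, $|A(u)|\preceq\rho t^{1/3}\preceq t^{1/6}$ by Lemma 3(b). Evaluating (14) at $y_0$ proves the lemma.

THEOREM 2. *Under* (A), $\ \sup_y|V_t(y)-H_t(y)|\preceq t^{1/6}$.

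PROOF. Let $\Delta=V_t-H_t$ and $e(y)=\int_0^t|\kappa_u(y)-\kappa(y)|\,du$. On any interval $I$ with $|I|\preceq t^{-1/3}$, Lemma 4 and the Cauchy–Schwarz inequality give
$$|I|\int_Ie\,dy\le C|I|^{3/2}\int_0^t\|G_u-F\|_2\,du\preceq t^{1/6}. \tag{15}$$
Inside a cell of $S_t$ we have $\Delta''\ge-e$ by (10), and at its ends $\Delta\le\eta$. Hence $\sup\Delta\preceq t^{1/6}$.

For the other direction, let $A$ consist of $0$, $1$ and the points active at some time in $[0,t]$. By Lemma 5 and (8), $s-V_t\preceq t^{1/6}$ on $A$. Since $0\le H_t\le s$ there, both $-V_t$ and $-\Delta$ are $\preceq t^{1/6}$ on $A$.

Inside a cell of $A$, (10) and (13) give $V_t''\le\lambda-4c_0t\,dy$ for a measure $\lambda$ of mass at most $C$. The upper bound (12) then forces the cell to have length $\preceq t^{-1/3}$. Since $H_t''\ge-t\kappa$, we also have $\Delta''\le\lambda+e\,dy$ on the cell. By (15), $\sup(-\Delta)\preceq t^{1/6}$. This completes the proof.

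To use Theorem 2 we need a law of large numbers for the cells. Put
$$q(\ell)=\ell\int_{\ell/2}^\infty r(2r-\ell)\,e^{-2r^3/3}\,dr .$$
Interchanging integrals gives $\int_0^\infty q\,d\ell=\gamma$, $\int_0^\infty\ell q\,d\ell=1$ and $\int_0^\infty\ell^3q\,d\ell=4\gamma$.

LEMMA 6. *Let $g$ be continuous on $[0,1]\times[0,\infty)$ with $|g(x,\ell)|\le C(1+\ell^3)$, and let $\theta>1$. Almost surely, along $t=\theta^k$,*
$$t^{-1/3}\sum_{\text{cells }[z,z')\text{ of }S_t}g\big(z,t^{1/3}(z'-z)\big)\to\int_0^1\!\!\int_0^\infty g\big(x,\ell/\beta(x)\big)\,\beta(x)\,q(\ell)\,d\ell\,dx .$$

PROOF. Two Poisson points $(y,s)$ and $(y',s')$ with $0<y<y'<1$ determine a concave function $\psi(x)=b_0+b_1x-tK(x)$ passing through both. For fixed $t$, almost surely, they bound a cell if and only if no other point of $\mathcal P$ lies on or below the graph of $\psi$.

Let $\delta=t^{-1/3}\log^2t$. Call the pair *short* if $\psi$ has zeros $m\pm r\in(0,1)$ with $r\le\delta$. For a cell we have $\psi\le H_t$. So by (12) every cell at distance more than $2\delta$ from the ends comes from a short pair. By Lemma 3(b), the other cells contribute $\preceq t^{-1/3}$ to the normalized sum. It therefore suffices to treat the sum $\Sigma$ over short pairs whose cap $\{(x,s):0<s<\psi(x)\}$ is empty.

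The mean of $\Sigma$ is given by Mecke's formula. For fixed $y,y'$, change variables from $(s,s')$ to $(m,r)$:
$$ds\,ds'=(y'-y)\,db_0\,db_1=(y'-y)\,\frac{|\psi'(m-r)\psi'(m+r)|}{r}\,dm\,dr .$$
Uniformly for $r\le\delta$, we have $|\psi'(m\pm r)|\sim t\kappa(m)r$, and the cap has intensity measure $\sim\frac23t\beta(m)^3r^3$. Given $\ell=y'-y$, the point $y$ ranges over an interval of length $2r-\ell$. Multiply $r$ and $\ell$ by $t^{1/3}\beta(m)$ and apply dominated convergence. This shows that $E\Sigma$ tends to the stated limit.

For the variance, group the pairs according to the block $[j\delta,(j+1)\delta)$ containing $y$. The contribution of a block depends only on the Poisson points within $2\delta$ of it and of height at most $Ct\delta^2$. Their number has mean $O(\log^6t)$, and contributions of blocks more than five apart are independent. Hence $\operatorname{Var}\Sigma\le t^{-1/3}(\log t)^C$. Chebyshev's inequality and the Borel–Cantelli lemma finish the proof.

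A cell of length $\ell$ at $z$ contributes $(1+o(1))f(z)\kappa(z)\ell^3/12$ to each of $2L(F^{S_t})$ and $\int(K^{S_t}-K)\,dF$. Both $|S_t|$ and $L(F^{S_t})$ are monotone in $t$. Applying Lemma 6 for a sequence $\theta\downarrow1$, and then (11), we obtain almost surely
$$|S_t|\sim\gamma t^{1/3}\int_0^1\beta\,dx,\qquad 2L(F^{S_t})\sim Bt^{-2/3},\qquad \int H_t\,dF\sim3Bt^{1/3}. \tag{16}$$

LEMMA 7. *Almost surely, $2L(G_t)\sim Bt^{-2/3}$.*

PROOF. By (2) and Lemma 4, $\int\phi_{G_u}dF\sim2L(G_u)$. Theorem 2 and (16) then give
$$2\int_0^tL(G_u)\,du\sim\int V_t\,dF\sim3Bt^{1/3}. \tag{17}$$
By Lemma 1, $R(\nu_n)$ is a nonincreasing sequence plus a martingale $M_n$. By (5) and (9), the increments of $M_n$ have predictable bounds of order $1/n$. So $\sum n^{1/3}(M_n-M_{n-1})$ converges, and summation by parts gives $M_n=M_\infty+o(n^{-1/3})$. Also $R(\nu_n)-L(F_n)=O(1/n)$.

Thus $L(G_t)$ is a nonincreasing function plus $O(e^{-t/3})$. Compare it with its averages over $[t/\theta,t]$ and $[t,\theta t]$, use (17), and let $\theta\downarrow1$. This proves the lemma.

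We can now describe $F_N$ in terms of the chain (1) alone. For $y\in(0,1)$ let $n(y)$ be the first $n$ with $Y_n=y$, and put $n(0)=n(1)=1$. Let $T_N$ be the set of abscissae of the vertices of the lower convex hull of
$$\big(y,\ \log n(y)+K(y)\log N\big),\qquad y\in\{0,1,Y_1,\dots,Y_N\}.$$

THEOREM 3. *Under* (A), *the following hold almost surely as $N\to\infty$.*

(i) *We have*
$$(\log N)^{2/3}\int_0^1\frac{(F_N-F)^2}{F(1-F)}\,dx\to B,\qquad \|F_N-F^{T_N}\|_2=o\big((\log N)^{-1/3}\big).$$

(ii) *Let $\exp\{-(\log N)^{1/5}\}\le\epsilon_N=o((\log N)^{-1/3})$, and let $A_N$ be the set of atoms of $F_N$ of mass at least $\epsilon_N$. Then*
$$|A_N\triangle T_N|=o\big((\log N)^{1/3}\big),\qquad |A_N|\sim|T_N|\sim\gamma\,(\log N)^{1/3}\int_0^1\beta\,dx .$$

(iii) *Let $x$ be a uniform dose independent of the chain, and put*
$$w_N=(\log N)^{1/3}\,\frac{\beta(x)}{f(x)}\,[F_N(x)-F(x)].$$
*Given $Y_1,\dots,Y_N$, the pair $(x,w_N)$ converges in law to $(x,w)$, where $w$ is independent of $x$ and has density*
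$$p(w)=\frac43\int_{|w|}^\infty r\,(r-|w|)^2(r+2|w|)\,e^{-2r^3/3}\,dr .$$

PROOF. Put $t=\tau_N=\log N+O(1)$. The first part of (i) follows from Lemmas 4 and 7. For the rest, fix $\theta\in(1,2)$. Let $u$ be the power of $\theta$ in $(t/\theta,t]$, and put $S^+=S_{\theta t}\cup\mathcal C_t$. Below, $C_1$ denotes nonrandom constants which do not depend on $\theta$.

We first compare the two hulls. The set $T_N$ is obtained like $S_t$, from the heights $s^*(y)=\log n(y)+(\log N-t)K(y)$. A point $y\in(0,1)$ first appears at the time $v$ with $v+V_v(y)=s(y)$, and $\log n(y)=v+O(1)$. By Theorem 2 and (12), $|V_v|\le C(1+v)^{1/2}$. Hence
$$|s^*(y)-s(y)|\le C(1+s(y))^{1/2},$$
and all interior points of $\mathcal P_t$ have appeared by step $N$. The argument for (12) applies to $s^*$. It shows that $T_N\subset\mathcal P_t$ and that the cells of $T_N$ have length $\preceq t^{-1/3}$. On $\mathcal P_t$ we have $|s^*-s|\preceq t^{1/6}$, so the two lower boundaries differ by $\preceq t^{1/6}$.

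We claim that, for large $N$,
$$S_{t/\theta}\setminus\mathcal C_t\subset T_N\subset S^+,\qquad F_N([0,1]\setminus S^+)\le\exp(-ct^{1/4}). \tag{18}$$
A point $y\in\mathcal P_t\setminus S^+$ lies in a cell $[z,z')$ of $S_{\theta t}$, at distance more than $t^{-3/8}$ from both its ends. At $y$, the function $s+\theta tK$ is on or above its chord between $z$ and $z'$. So $s+tK$ exceeds its own chord by at least $ct(y-z)(z'-y)\ge ct^{1/4}$. Thus $H_t(y)\le s(y)-ct^{1/4}$, and $y\notin T_N$. The mass bound follows from Theorem 2 and (6), with (12) used for the points outside $\mathcal P_t$.

Now let $z$ be an interior point of $S_{t/\theta}\setminus\mathcal C_t$. Add $t-t/\theta$ times the tangent of $K$ at $z$ to a supporting line at $z$. The resulting line meets $s+tK$ at $z$. It lies below $s+tK$ by at least $ct(y-z)^2\ge ct^{1/4}$ at every other $y\in\mathcal P_t$. Hence $z$ remains a vertex when $s$ is replaced by $s^*$. This proves (18).

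Adding the points of $\mathcal C_t$ to a set $S$ of mesh $\preceq t^{-1/3}$ lowers $L(F^S)$ by $\preceq|\mathcal C_t|\,t^{-1}=o(t^{-2/3})$. So (16) and (18) give
$$2L(F^{S^+})\ge(B+o(1))(\theta t)^{-2/3},\qquad 2L(F^{T_N})\le(B+o(1))(t/\theta)^{-2/3}.$$
The same upper bound holds for $F^{S_u}$. By Lemma 7 and (18), it also holds for $\bar F_N$, the distribution $F_N$ conditioned on $S^+$. All three distributions are supported on $S^+$, so (4) yields
$$\|G-F^{S^+}\|_2^2\le\big(C_1(\theta-1)+o(1)\big)t^{-2/3},\qquad G=\bar F_N,\ F^{T_N},\ F^{S_u}. \tag{19}$$
Letting $\theta\downarrow1$ completes the proof of (i).

For (ii), (18) gives $A_N\subset S^+$. By (16) and (18), both $|S^+\setminus T_N|$ and $|S^+\setminus S_u|$ are at most $(C_1(\theta-1)+o(1))t^{1/3}$. Fix $\epsilon>0$. By Lemma 6 applied to $S_u$, the number of cells of $S^+$ shorter than $\epsilon t^{-1/3}$ is at most $C_1(\epsilon+\theta-1+o(1))t^{1/3}$.

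Let $z$ be an interior point of $S^+\setminus A_N$ adjacent to no such cell. At $z$, the jump of $F^{S^+}$ is at least $c_0\epsilon t^{-1/3}$, while that of $\bar F_N$ is $o(t^{-1/3})$. Hence $|\bar F_N-F^{S^+}|\ge c_0\epsilon t^{-1/3}/3$ on one of the two adjacent cells. By (19) there are at most $C_1\epsilon^{-3}(\theta-1+o(1))t^{1/3}$ such points. Let $\theta\downarrow1$ and then $\epsilon\downarrow0$. Together with (16), this proves (ii).

For (iii), let $\omega(x,w)$ be bounded and Lipschitz, and put
$$\tilde w(x)=u^{1/3}\beta(x)[F^{S_u}(x)-F(x)]/f(x).$$
On a cell $[z,z')$ of length $\ell u^{-1/3}$ we have $\tilde w(x)=u^{1/3}\beta(z)[\frac12(z+z')-x]+o(\ell)$, uniformly over the cells. Apply Lemma 6 with
$$g(z,\ell)=\frac1{\beta(z)}\int_{-\beta(z)\ell/2}^{\beta(z)\ell/2}\omega(z,w)\,dw .$$
This gives
$$\int_0^1\omega(x,\tilde w(x))\,dx\to\int_0^1\!\!\int\omega(x,w)\Big[\int_{2|w|}^\infty q(\ell)\,d\ell\Big]dw\,dx,$$
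and the bracket equals $p(w)$. By (19), $\limsup\|w_N-\tilde w\|_2\le C_1(\theta-1)^{1/2}$. Let $\theta\downarrow1$, and let $\omega$ run through a countable convergence determining class. This completes the proof.

Finally we return to the weights. Given $J_1,\dots,J_N$, let $Q_N$ be the law of $(Y_1,\dots,Y_N)$ under (1). Let $\Pi_N$ be the posterior law of the tolerances, that is, the law of a Blackwell–MacQueen sequence conditioned on $Y_n\in J_n$ for $n\le N$. Writing both as products of transition probabilities gives
$$\frac{d\Pi_N}{dQ_N}=\frac{W_N}{D_N},\qquad W_N=\prod_{n\le N}F_{n-1}(J_n),\qquad D_N=\int\prod_{n\le N}P(J_n)\ \mathrm{DP}(\alpha)(dP).$$

THEOREM 4. *Under* (A), *almost surely along the chain* (1),
$$\log\frac{d\Pi_N}{dQ_N}(Y_1,\dots,Y_N)\sim-\frac B2\,\frac N{(\log N)^{2/3}} .$$

PROOF. Let $\Lambda_N=\prod_{n\le N}F(J_n)$. Then $\log(\Lambda_N/W_N)$ is $\sum_{n\le N}L(F_{n-1})$ plus a martingale. By Lemma 4 the increments of this martingale have predictable bounds which are almost surely bounded, so it is $o(N^{2/3})$. By Lemma 7 the sum is asymptotic to $\frac12BN(\log N)^{-2/3}$.

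It remains to show that $\log(D_N/\Lambda_N)$ is of smaller order. It is bounded above, because $D_N/\Lambda_N$ is a nonnegative martingale. For a lower bound, partition $[0,1]$ into sets $I_j$ consisting of the two ends and $m$ equal intervals. Write $P(I_j)=\xi_j/\sum_i\xi_i$, where the $\xi_j$ are independent gamma variables with shapes $\alpha(I_j)$.

With prior probability at least $m^{-Cm}$, we have $1\le\xi_j/F(I_j)\le1+1/m$ for all $j$. On this event $P(J)\ge(1-C/m)F(J)$ for every $J$. Hence
$$\log(D_N/\Lambda_N)\ge-Cm\log m-CN/m .$$
Taking $m=\lceil N^{1/2}\rceil$ completes the proof.

REMARK 2. The chain has produced $\sim\alpha((0,1))\log N$ distinct values by step $N$, so only a vanishing proportion of them are heavy. For large $N$, every interior point of $A_N$ lies in $\mathcal P_t$, and therefore appeared within the first $\exp\{2(\log N)^{1/3}(\log\log N)^3\}$ steps. The locations of all heavy atoms at step $N$ were thus drawn at the very beginning of the run.

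REMARK 3. The limit law in Theorem 3(iii) is for a randomly drawn dose; we have not proved it at a fixed dose. The results concern one run in order of arrival. They do not cover responses sorted by dose, or schemes which resample among many runs.
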